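\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Inf}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{D_{\mathrm H}^2}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Posterior Sampling for Arbitrary Continuing Environments:\\ Values, Advantages, and Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit problems, the entropy of the optimal actions controls regret, no matter how the environment changes. We determine what replaces this principle in continuing reinforcement learning. The environment may depend arbitrarily on time and history, provided that its reward averaging time $\tau$ is bounded. Suppose that the optimal action values, the optimal advantages, or an optimal policy can be described on a finite agent state with $\beta$ nats per timestep. We prove that the minimax regret per timestep is of order $\beta^{1/2}$, $\beta^{1/6}$ (up to a logarithmic factor), and $1/\log(1/\beta)$, respectively. Posterior sampling on a data-independent schedule attains the last two rates. No choice of resampling times attains the first. We attain it with a new algorithm, Reciprocal PSRL, whose Bayesian regret is $O((\tau+1)(1+\sqrt{dT\,\Inf}))$, where $d$ is the rank of the Bellman errors and $\Inf$ is the information acquired about the value hypothesis. The algorithm rests on an exchange step that exactly cancels the bias caused by data-dependent resampling.
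\end{abstract}

\section{Introduction}

An agent in a continuing environment learns from one stream of experience that is never reset. If the environment is complex or keeps changing, the agent cannot hope to identify it. It must aim for something smaller, such as a value function or a policy, and one would like its regret to depend only on the information needed to describe that \emph{learning target} \citep{Lu2023}.

For bandits there is such a theory. The regret of Thompson sampling with $A$ actions is $O(\sqrt{AT\,\Ent})$, where $\Ent$ is the entropy of the optimal action \citep{Russo2016}. The same holds in a changing environment, with $\Ent$ the entropy of the sequence of optimal actions \citep{Min2023}. These arguments draw a new sample at each timestep. When actions have delayed consequences, a sample must be followed for some time, and the agent has to decide for how long.

Posterior sampling for reinforcement learning (PSRL) follows each sample for one episode \citep{Osband2013}. It is minimax optimal to leading order in episodic tabular problems \citep{Goo2026}. Without episodes, \citet{Ouyang2017} resample according to visitation counts and \citet{Theocharous2017} at doubling times. \citet{Xu2024} propose Continuing PSRL, which resamples whenever an independent coin says so. They motivate this rule by complex environments, in which counts are meaningless, but their analysis covers stationary tabular Markov decision processes (MDPs). There is a reason to keep the coin independent of the data. As \citet{Osband2016} point out, if the lifetime of a sample depends on what is observed, then the sample in use no longer has the distribution of the truth.

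Guarantees beyond stationary tabular MDPs take other forms. Dynamic regret bounds charge for every change in the transition probabilities \citep{Cheung2020,Wei2021}. The bounds of \citet{He2024} for general function approximation assume a stationary MDP. In history-dependent environments, \citet{Leike2016} prove asymptotic optimality of Thompson sampling for countable classes, and \citet{Dong2022} obtain $T^{4/5}$ regret when the optimal values are a fixed function of an agent state. None of these results says which target an agent must learn, or what each nat of it costs.

In this paper we answer both questions for the three standard targets. In bandits, values, advantages and policies all lead to $\sqrt T$ regret. In continuing environments, for targets of logarithmic entropy and up to logarithmic factors in the first two cases, they lead to
\[
\sqrt{T},\qquad T^{5/6},\qquad T/\log T .
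\]
The coin of \citet{Xu2024} turns out to be optimal for advantages, and a periodic schedule is optimal for policies. For values, every rule for choosing resampling times can incur $\Omega(T^{2/3})$ regret. Our algorithm resamples with probability proportional to the Bellman error of its current sample. It also sometimes adopts a hypothesis that it would have discarded had the current sample been true. This restores the distribution of the sample exactly. The resulting bound has no logarithmic factors, tolerates misspecification, and covers large observation spaces. It is a statistical guarantee, and we do not claim that the algorithm can be implemented efficiently.

\section{Problem Formulation}

Fix a horizon $T$, a finite action set $\mathcal A$ of size $A\ge2$, and a finite observation set of any size. The history is $H_t=(O_0,A_0,O_1,\dots,A_{t-1},O_t)$, with $O_0$ deterministic. We write $|h|=t$ for a history that contains $t$ actions. An environment $\Env$ is an arbitrary kernel $\rho(o\mid h,a)$ for the next observation. The reward is $R_{t+1}=r(H_{t+1})\in[0,1]$ for a known function $r$. Unknown rewards are modeled as part of the observation. The environment is random, and the agent knows its prior.

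\textbf{Regret.} Let $V_{*,\Env}(h)$ be the largest expected reward that can be collected from history $h$ until time $T$ when $\Env$ is known. Let $Q_{*,\Env}(h,a)$ be the corresponding action value. We define
\[
\Reg(T)=V_{*,\Env}(H_0)-\sum_{t=0}^{T-1}R_{t+1}.
\]
The benchmark therefore knows in advance how the environment will change.

\textbf{Reward averaging time.} Sublinear regret requires that no mistake be too costly. We use a time-varying form of the reward averaging time of \citet{Dong2022}, and we impose it only on optimal behavior.

\begin{assumption}\label{ass:tau}
Almost surely there are $\lambda_0,\dots,\lambda_{T-1}\in[0,1]$, determined by $\Env$, such that $V=V_{*,\Env}$ satisfies
\begin{equation}\label{eq:tau}
\Big|V(h)-\sum_{u=|h|}^{T-1}\lambda_u\Big|\le\tau\qquad\text{for all }h.
\end{equation}
\end{assumption}

This assumption is in force throughout, and we write $B=2\tau+1$. A weakly communicating MDP satisfies it with $\lambda_u$ the optimal average reward and $\tau$ the span of the optimal bias.

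\textbf{Learning targets.} A target is a random variable $\chi$, jointly distributed with $\Env$, that takes finitely many values. We call these values \emph{hypotheses}. Let $S_t=\phi(H_t)$ be an agent state, where $\phi$ is a known map into a set $\mathcal S$ of size $S$. The agent state need not be Markov.

\begin{definition}\label{def:targets}
{\bf(value, advantage, and policy targets)} We call $\chi$ a value target, an advantage target, or a policy target if each hypothesis $x$ specifies functions $Q^x_t$, $G^x_t$, or $\pi^x_t$, respectively, such that almost surely, for all $t<T$, $|h|=t$ and $a$,
\begin{align*}
\text{value:}\quad& Q^\chi_t(\phi(h),a)=Q_{*,\Env}(h,a),\\
\text{advantage:}\quad& G^\chi_t(\phi(h),a)=V_{*,\Env}(h)-Q_{*,\Env}(h,a),\\
\text{policy:}\quad& \pi^\chi_t(\phi(h))\in\arg\max\nolimits_{a'}Q_{*,\Env}(h,a').
\end{align*}
\end{definition}

Each kind of target determines one of the next kind. In all three cases, the entropy $\Ent(\chi)$ may be small while that of $\Env$ is infinite.

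We write $\TV$ for total variation distance and $\Hel(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard inequalities $\TV^2\le\Hel\le\KL$ and $\TV^2\le\KL/2$.

\section{Reciprocal PSRL Algorithm}

The algorithm applies to a wider class of targets than the value targets of Definition~\ref{def:targets}. We describe this class first.

\textbf{Value hypotheses.} Let each hypothesis $x$ specify a function $Q^x(h,a)$ on histories. Put $V^x(h)=\max_aQ^x(h,a)$ for $|h|<T$ and $V^x(h)=0$ for $|h|=T$. We require that each $V^x$ satisfy \eqref{eq:tau} for some $\lambda^x_u\in[0,1]$. Distinct hypotheses may specify the same function.

\textbf{Predictions.} Given everything the agent has observed or drawn, the law of $(\Env,\chi)$ is the prior reweighted by the probabilities of the observations. Hence the kernels
\[
\bar\rho(\cdot\mid h,a)=\E[\rho(\cdot\mid h,a)\mid H_t=h],\qquad
\rho_z(\cdot\mid h,a)=\E[\rho(\cdot\mid h,a)\mid H_t=h,\chi=z]
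\]
do not depend on the agent. If $h$ has likelihood zero, we omit the conditioning on $h$.

\textbf{Bellman errors.} The Bellman error of $x$ under a kernel $\rho'$ is
\[
\Delta^x_{\rho'}(h,a)=Q^x(h,a)-\sum_o\rho'(o\mid h,a)\big[r(h,a,o)+V^x(h,a,o)\big].
\]
We write $\bar\Delta^x$ when $\rho'=\bar\rho$ and $\Delta^x_z$ when $\rho'=\rho_z$. The bracket ranges over an interval of length $B$, so
\begin{equation}\label{eq:lip}
|\Delta^x_{\rho'}(h,a)-\Delta^x_{\rho''}(h,a)|\le B\,\TV\big(\rho'(\cdot\mid h,a),\rho''(\cdot\mid h,a)\big).
\end{equation}
Let $\epsilon^x_t$ be numbers such that $|\Delta^\chi_\rho(h,a)|\le\epsilon^\chi_{|h|}$ almost surely for all $h,a$. The \emph{distortion} $\epsilon$ is defined by $\epsilon^2=\frac1T\sum_t\E[(\epsilon^\chi_t)^2]$, and can be taken to be zero when $Q^\chi=Q_{*,\Env}$. Bellman errors are affine in the kernel, so also $|\Delta^x_x(h,a)|\le\epsilon^x_{|h|}$.

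\textbf{Error rank.} We measure generalization by a pointwise relative of the Bellman rank of \citet{Jiang2017}. Any kernel $\rho_z$ can be realized as $O_t=f_z(H_{t-1},A_{t-1},U_t)$ with independent seeds $U_t$.

\begin{definition}\label{def:rank}
{\bf(error rank)} The target has error rank at most $d\ge1$ if there are such realizations with the following property. Fix $z$, $t$ and a value of $U_t$. Consider the matrix $[\Delta^x_z(h,a)]$, with a row for each $x$ and a column for each $(h,a)$ such that $|h|=t$ and $h$ ends in an observation that this seed value can produce. This matrix has rank at most $d$. For $t=0$ there is no restriction on columns.
\end{definition}

A value target has error rank at most $SA+S+1$, since $\Delta^x_z(h,a)$ is affine in $(Q^x_t,V^x_{t+1})$. Likewise, if $Q^x$ and $V^x$ are linear in $d_1$ and $d_2$ known features, as in \citet{Du2021}, the error rank is at most $d_1+d_2+1$. Neither example restricts the environment further.

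The seeds matter for block MDPs, in which each observation is emitted by one of $S$ latent states and determines that state. Suppose that the emissions, decoder and dynamics are unknown and vary with time, that rewards depend only on the latest transition, and that $\chi$ identifies the environment. Let the seed contain one observation for each latent state. The matrix then has at most $SA$ distinct columns, so $d\le SA$ for any number of observations.

\subsection{The Algorithm}

The agent holds a hypothesis $X_t$ and acts greedily with respect to it. As in \citet{Xu2024}, the times between consecutive posterior draws form \emph{pseudo-episodes} $E_k=\{t_k,\dots,t_{k+1}-1\}$, for $k=1,\dots,K$, with $t_1=0$ and $t_{K+1}=T$. Let $\P_k$ and $\E_k$ condition on the agent's past just before its $k$-th draw. For $t\ge t_k$, define
\begin{equation}\label{eq:rates}
\alpha_t=\frac{\max\{\bar\Delta^{X_t}(H_t,A_t),0\}}{2B},\qquad
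\kappa_t(x,y)=\E_k\big[\alpha_t\one\{X_t=y\}\ \big|\ \chi=x,\ t\in E_k\big],
\end{equation}
with $\kappa_t(x,y)=0$ if the conditioning event is null.

\begin{algorithm}[ht]
\caption{Reciprocal PSRL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE prior of $(\Env,\chi)$, reward averaging time $\tau$
\STATE set $k=1$ and $t_1=0$, and draw $X_0\sim\P(\chi\in\cdot)$
\FOR{$t=0,\dots,T-1$}
\STATE apply $A_t=\arg\max_aQ^{X_t}(H_t,a)$, breaking ties in a fixed order
\STATE choose one outcome: \emph{resample} with probability $\alpha_t$; \emph{exchange to $y$} with probability $\kappa_t(X_t,y)$, for each $y$; or else \emph{keep}
\STATE observe $O_{t+1}$
\STATE on \emph{resample}, set $k\gets k+1$ and $t_k=t+1$, and draw $X_{t+1}\sim\P(\chi\in\cdot\mid H_{t+1})$
\STATE on \emph{exchange to $y$}, set $X_{t+1}=y$; on \emph{keep}, set $X_{t+1}=X_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \eqref{eq:tau}, the Bellman error of a greedy action is at most $B$. Hence $\alpha_t\le1/2$ and $\sum_y\kappa_t(x,y)\le1/2$, so the probabilities in line 4 are valid. The definition of $\kappa_t$ involves only $\kappa_u$ for $u<t$, so it is not circular.

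The exchange step reverses the roles of sample and truth. An agent that holds $x$ imagines its own pseudo-episode in a world where $x$ is true. If the imagined agent discards $y$ at the current timestep, the real agent adopts $y$. A hypothesis that tends to be discarded quickly is thus tried correspondingly often.

\section{Main Results}

Fix $S$, $A$ and $\tau$. Consider all problems that have a value target with $\Ent(\chi)\le\beta T$. Let $\mathcal R_{\rm val}(T,\beta)$ be the supremum, over these problems, of the least value of $\E[\Reg(T)]/T$ that any agent achieves. Define $\mathcal R_{\rm adv}$ and $\mathcal R_{\rm pol}$ in the same way for advantage and policy targets.

\begin{theorem}\label{thm:three}
For $S\ge1$, $A\ge2$ and $\tau\ge1$, there are constants $c,C>0$ such that, whenever $T\ge2$ and $C(\log T)/T\le\beta\le1/C$,
\begin{gather*}
c\,\beta^{1/2}\le\mathcal R_{\rm val}(T,\beta)\le C\beta^{1/2},\qquad
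\frac{c\,\beta^{1/6}}{\log^{2/3}(1/\beta)}\le\mathcal R_{\rm adv}(T,\beta)\le C\beta^{1/6},\\
\frac{c}{\log(1/\beta)}\le\mathcal R_{\rm pol}(T,\beta)\le\frac{C}{\log(1/\beta)}.
\end{gather*}
\end{theorem}

The lower bounds are proved in Section~\ref{sec:hard}. The upper bound for values is a special case of the following result.

\begin{theorem}\label{thm:value}
Suppose the target has error rank at most $d$ and distortion $\epsilon$. Let $\Inf=\Inf(\chi;H_T)\le\Ent(\chi)$. The regret of Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T)]\le 8B+570B\sqrt{dT\,\Inf}+205\sqrt d\,\epsilon T.
\]
\end{theorem}

The algorithm has no parameter tuned to $d$, $\epsilon$ or $\Inf$. We record two consequences.

\begin{corollary}\label{cor}
(i) Let $\mathcal Q$ be a finite set of at least two sequences $(Q_t)_{t<T}$ of functions on $\mathcal S\times\mathcal A$. Some randomized agent has expected regret $O(B\sqrt{SAT\log|\mathcal Q|})$ in every environment that satisfies Assumption~\ref{ass:tau} and whose optimal action values are given by a member of $\mathcal Q$.

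(ii) Suppose that, almost surely, the horizon splits into at most $L$ unknown intervals with the following property. On each interval there are $\lambda\in[0,1]$ and $q:\mathcal S\times\mathcal A\to[-1,\tau+1]$, with $v=\max_aq(\cdot,a)$ taking values in $[0,\tau]$, such that
\[
\lambda+q(\phi(h),a)=\sum_o\rho(o\mid h,a)\big[r(h,a,o)+v(\phi(h,a,o))\big]
\]
for all $a$ and all $h$ with $|h|$ in the interval. Then, for a suitable target, Algorithm~\ref{alg} has Bayesian regret $O(BSA\sqrt{LT\log(2BT)})$.
\end{corollary}

In part (ii), the transition probabilities may change at every timestep and in response to the agent. Bounds that count such changes are then vacuous.

For the other two targets we use a \emph{blind schedule}, that is, resampling times chosen in advance and independently of everything else. At each such time the agent draws $X$ from the posterior of $\chi$, and it follows $\pi^X$ until the next one. For an advantage target, $\pi^x_t(s)$ is an action with $G^x_t(s,a)=0$.

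\begin{theorem}\label{thm:blind}
Let $\Ent(\chi)\le\beta T$ with $1/T\le\beta<1$.

(i) For an advantage target, resampling independently at each timestep with probability $\beta^{1/3}$ gives
$\E[\Reg(T)]\le\tau+11B\sqrt{SA}\,\beta^{1/6}T$.

(ii) For a policy target, resampling every $\max\{1,\lfloor\log(1/\beta)/(3\log A)\rfloor\}$ timesteps gives
$\E[\Reg(T)]\le\tau+12BT\log A/\log(1/\beta)$.
\end{theorem}

Finally, better timing cannot replace the exchange step. A \emph{resampling agent} draws an environment from the posterior at times $0=t_1<t_2<\cdots$ and follows its optimal policy until the next draw. The decision to draw may depend on all past observations and samples.

\begin{theorem}\label{thm:sep}
For every large even $T$, there is a prior on $2T$ time-varying MDPs, with two states, four actions and $\tau=1$, under which every resampling agent has Bayesian regret $\Omega(T^{2/3})$. For every discount factor $\gamma$, Continuing PSRL with $\gamma$-discounted planning also has regret $\Omega(T^{2/3})$ under some prior on at most $2T$ such MDPs.
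\end{theorem}

Under these priors, Algorithm~\ref{alg} has regret $O(\sqrt{T\log T})$. We prove Theorem~\ref{thm:sep} in Appendix~\ref{app:sep}.

\section{Analysis}

Analyses of posterior sampling begin with the fact that the sample and the truth have the same law. Our first lemma shows that this survives data-dependent resampling. Switching rules that preserve a marginal law are familiar from online learning \citep{Geulen2010}. Here the law is preserved on the event that the pseudo-episode is still running, an event that depends on both the sample and the truth. The proof works for any resampling probabilities $\alpha_t\le1/2$.

\begin{lemma}[Balance]\label{lem:balance}
For all $t_k\le t<T$ and all $x$,
\[
\P_k(X_t=x,\ t\in E_k)=\P_k(\chi=x,\ t\in E_k)=:m_t(x).
\]
Consequently, each $X_t$ has the law of $\chi$. The expected numbers of exchanges and of resamplings both equal $\E\sum_t\alpha_t$, which is at most $\E[K]$.
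\end{lemma}

\begin{proof}
The identity holds at $t=t_k$. Suppose it holds at $t$, and let
\[
J(x,y)=\E_k\big[\alpha_t\one\{\chi=x,\,X_t=y,\,t\in E_k\}\big]=m_t(x)\kappa_t(x,y).
\]
Then $\P_k(\chi=x,\,t+1\in E_k)=m_t(x)-\sum_yJ(x,y)$. By the induction hypothesis, an exchange from $x$ to $y$ occurs at time $t\in E_k$ with probability $J(x,y)$. Counting resamplings, exchanges out of $x$, and exchanges into $x$, we get
\[
\P_k(X_{t+1}=x,\,t+1\in E_k)=m_t(x)-\sum_yJ(y,x)-\sum_yJ(x,y)+\sum_yJ(y,x),
\]
which is the same quantity. Taking expectations and summing over $k$ gives the law of $X_t$. An exchange and a resampling each occur at time $t\in E_k$ with probability $\sum_{x,y}J(x,y)$. Each pseudo-episode contains at most one resampling.
\end{proof}

It follows that each pseudo-episode costs $O(B)$ on average, however long it lasts.

\begin{lemma}\label{lem:regret}
$\E[\Reg(T)]\le4B\,\E[K]+\epsilon T$.
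\end{lemma}

\begin{proof}
Write $V^x(h)=\sum_{u\ge|h|}\lambda^x_u+b^x(h)$, so that $|b^x|\le\tau$, and $b^x(h)=0$ when $|h|=T$. The action $A_t$ is greedy, and $O_{t+1}$ has law $\bar\rho$ given the agent's past. Therefore
\[
\E[R_{t+1}]=\E\big[\lambda^{X_t}_t+b^{X_t}(H_t)-b^{X_t}(H_{t+1})-\bar\Delta^{X_t}(H_t,A_t)\big].
\]
Sum over $t$. The $b$ terms telescope to $b^{X_0}(H_0)$, with an error of at most $2\tau$ for each resampling or exchange. Also $\bar\Delta^{X_t}(H_t,A_t)\le2B\alpha_t$. Lemma~\ref{lem:balance} now gives
\[
\E\sum_tR_{t+1}\ge\E[V^\chi(H_0)]-(4\tau+2B)\,\E[K].
\]
Finally, backward induction gives $V_{*,\Env}(H_0)\le V^\chi(H_0)+\sum_t\epsilon^\chi_t$, and $\E\sum_t\epsilon^\chi_t\le\epsilon T$.
\end{proof}

It remains to bound $\E[K]$. We show that every pseudo-episode is either long or informative. Fix $k$, and let $p(z)=\P_k(\chi=z)$ and $\P_{k,z}=\P_k(\cdot\mid\chi=z)$. Sums over hypotheses run over the support of $p$. Divergences between these measures refer to the \emph{record} of the pseudo-episode, which consists of its hypotheses, actions, outcomes in line 4, and observations. The two measures differ only in their observation kernels, $\rho_z$ and $\bar\rho$. By the chain rule,
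\begin{equation}\label{eq:info}
I_k:=\sum_zp(z)\KL(\P_{k,z}\|\P_k)=\E_k\sum_{t\in E_k}\KL\big(\rho_\chi(\cdot\mid H_t,A_t)\,\|\,\bar\rho(\cdot\mid H_t,A_t)\big),\qquad\E\sum_{k=1}^KI_k=\Inf.
\end{equation}
Let $\nu^x_t=\TV(\rho_x(\cdot\mid H_t,A_t),\bar\rho(\cdot\mid H_t,A_t))$.

We need two lemmas, both proved in Appendix~\ref{app:lemmas}. The first is a clipped form of the decoupling argument of \citet{Russo2016}. It compares the error of the hypothesis in use with the errors of other hypotheses at the same point.

\begin{lemma}[Clipped decoupling]\label{lem:decouple}
Let $M$ be a matrix of rank at most $d$. Let $X$ be a random row, $Y$ a random column, and $w$ a random variable with $0\le w\le\min\{1,|M(X,Y)|\}$. If $\P(X=x,\,w>0)\le\mu(x)$ for all $x$, then for every $\eta>0$,
\[
\E[w]\le\frac{2d}\eta+\eta\sum_x\mu(x)\,\E\big[\min\{M(x,Y)^2,w\}\big].
\]
\end{lemma}

Clipping is needed because refuting the same hypothesis many times yields no more information than refuting it once. The second lemma shows that errors clipped at the resampling probability are bounded by information.

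\begin{lemma}\label{lem:clip}
If $p(x)>0$, then $\E_k\sum_{t\in E_k}\min\{(\nu^x_t)^2,\alpha_t\}\le6\,\Hel(\P_{k,x},\P_k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\ell_k=\E_k|E_k|$ and $W=\{t:\P_k(t\in E_k)\ge1/2\}$. This is an interval that starts at $t_k$, and $|W|\le2\ell_k$. Let $F$ be the event that $E_k$ ends by a resampling at a time in $W$. If $T-1\in W$, then $\P_k(k=K)\ge1/2$. Otherwise $\P_k(F)\ge1/2$. In both cases,
\begin{equation}\label{eq:half}
1\le2\P_k(k=K)+2\P_k(F).
\end{equation}

\textbf{Fixing the true hypothesis.} Call $(t,x)$ \emph{$z$-regular} if $\P_{k,z}(X_t=x,\,t\in E_k)\le2m_t(x)$. By Lemma~\ref{lem:balance}, the left side has mean $m_t(x)$ when $z\sim p$. By Markov's inequality, each pair is $z$-regular for a set of $z$ of $p$-mass at least $1/2$. Let $F_z$ be the event that $E_k$ ends by a resampling at some $t\in W$ for which $(t,X_t)$ is $z$-regular. Then $\P_k(F)\le2\sum_zp(z)\P_k(F_z)$.

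We change measure as in \citet{Foster2021}. Summing the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ over the records in $F_z$ gives $\P_k(F_z)\le2\P_{k,z}(F_z)+2\Hel(\P_{k,z},\P_k)$. Hence
\begin{equation}\label{eq:change}
\P_k(F)\le4\sum_zp(z)\P_{k,z}(F_z)+4I_k.
\end{equation}

\textbf{Decoupling.} Fix $z$ and $t\in W$, and write $M^x_t=\Delta^x_z(H_t,A_t)/(2B)$. Let $\iota_t$ be the indicator that $t\in E_k$ and $(t,X_t)$ is $z$-regular. Put $w_t=\iota_t\min\{\alpha_t,|M^{X_t}_t|\}$. By \eqref{eq:lip}, $\iota_t\alpha_t\le w_t+\iota_t\nu^z_t/2$.

Under $\P_{k,z}$, generate the observations from the seeds of Definition~\ref{def:rank}. For $t>t_k$, the event $\{X_t=x,\,t\in E_k\}$ is decided before $O_t$ arrives, so it is independent of $U_t$. We may therefore apply Lemma~\ref{lem:decouple} conditionally on $U_t$, with $Y=(H_t,A_t)$ and $\mu=2m_t$. For $t=t_k$ the history is fixed and no conditioning is needed. Since $\P_{k,z}(F_z)=\sum_{t\in W}\E_{k,z}[\iota_t\alpha_t]$, we obtain
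\begin{equation}\label{eq:dec}
\P_{k,z}(F_z)\le\frac{4d\ell_k}\eta+\E_{k,z}\sum_{t\in E_k}\Big[\frac{\nu^z_t}2+2\eta\sum_xm_t(x)\min\{(M^x_t)^2,\alpha_t\}\Big].
\end{equation}

\textbf{From errors to information.} By \eqref{eq:lip}, $|\Delta^x_z(H_t,A_t)|\le\epsilon^x_t+B\nu^z_t+B\nu^x_t$. Therefore
\[
\min\{(M^x_t)^2,\alpha_t\}\le(\epsilon^x_t/B)^2+(\nu^z_t)^2+\min\{(\nu^x_t)^2,\alpha_t\}.
\]
Weight this by $m_t(x)$, sum over $x$ and $t\in E_k$, and take expectations with $z\sim p$. The first term contributes at most
\[
\sum_t\sum_xm_t(x)(\epsilon^x_t/B)^2=\E_k\sum_{t\in E_k}(\epsilon^\chi_t/B)^2=:D_k.
\]
The second contributes at most $\E_k\sum_{t\in E_k}(\nu^\chi_t)^2\le I_k/2$, by \eqref{eq:info}. The third contributes at most $6I_k$, by Lemma~\ref{lem:clip} and $m_t\le p$. Using also $\nu/2\le1/(2\eta)+\eta\nu^2/8$, we conclude from \eqref{eq:dec} that
\[
\sum_zp(z)\P_{k,z}(F_z)\le\frac{5d\ell_k}\eta+\eta(14I_k+2D_k).
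\]

\textbf{Summing over pseudo-episodes.} Insert this bound into \eqref{eq:change} and \eqref{eq:half}, sum over $k\le K$, and take expectations. The sums of $\P_k(k=K)$, $\ell_k$, $I_k$ and $D_k$ have expectations $1$, $T$, $\Inf$ and $T\epsilon^2/B^2$. Thus
\[
\E[K]\le2+8\Inf+\frac{40dT}\eta+\eta\Big(112\,\Inf+\frac{16T\epsilon^2}{B^2}\Big).
\]
Optimizing $\eta$ gives $\E[K]\le2+8\Inf+134\sqrt{dT\,\Inf}+51\sqrt d\,\epsilon T/B$. If $\Inf\le T$, then $\Inf\le\sqrt{dT\,\Inf}$, and Lemma~\ref{lem:regret} proves the claim. If $\Inf>T$, the claim holds because regret is at most $T$.
\end{proof}

\subsection{Advantage and Policy Targets}

An advantage or policy hypothesis does not predict rewards, so it has no Bellman error to monitor. It can be tested by comparing the returns of different policies.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Condition on the schedule. Equation \eqref{eq:info} still holds, so $\E\sum_kI_k\le\beta T$. Let $n_k=|E_k|$, $Z_k=\sum_{t\in E_k}R_{t+1}$ and $\Lambda_k=\sum_{t\in E_k}\lambda_t$, with $\lambda_t$ from Assumption~\ref{ass:tau}. Then
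\[
\E[\Reg(T)]\le\tau+\E\sum_k(\Lambda_k-Z_k).
\]
Fix $k$ and write $n=n_k$. Under $\P_k$, the sample $X$ has law $p$ and is independent of $(\Env,\chi)$. Let $P^y_x$ be the law of the trajectory in $E_k$ given $\chi=x$ and $X=y$. Let $\bar P^y$ be its law given only $X=y$. Then $I_k=\sum_{x,y}p(x)p(y)\KL(P^y_x\|\bar P^y)$.

\textbf{Advantages.} Let $f_x=Z_k+\sum_{t\in E_k}G^x_t(S_t,A_t)$. By \eqref{eq:tau}, each advantage term lies in $[0,B]$, so $f_x\in[0,2Bn]$. Given $(\Env,\chi,X)$, the Bellman equation shows that $f_\chi$ has the same mean as $V_{*,\Env}(H_{t_k})-V_{*,\Env}(H_{t_{k+1}})$. This difference is within $2\tau$ of $\Lambda_k$. Hence the matrix
\[
M(x,y)=\E_k[\Lambda_k\mid\chi=x]-\E_k[f_x\mid X=y]
\]
satisfies $|M(x,y)|\le2\tau+2Bn\,\TV(P^y_x,\bar P^y)$. Its rank is at most $nSA+2\le3nSA$. When $X=y$ we have $f_y=Z_k$, so $\sum_yp(y)M(y,y)=\E_k[\Lambda_k-Z_k]$. Apply the inequality $(\mathrm{tr}\,N)^2\le\mathrm{rank}(N)\|N\|_F^2$ to $N(x,y)=\sqrt{p(x)p(y)}M(x,y)$. This gives
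\[
\E_k[\Lambda_k-Z_k]\le B\sqrt{3SA}\,\big(\sqrt{n}+\sqrt{2n^3I_k}\big).
\]
Now average over the schedule, with $q=\beta^{1/3}\ge1/T$. We have $\E[K]\le2qT$, and a geometric length has third moment at most $6/q^3$. So $\E\sum_kn_k^3\le12T/q^2$. By Cauchy--Schwarz, $\E\sum_k\sqrt{n_k}\le T\sqrt{2q}$ and $\E\sum_k\sqrt{2n_k^3I_k}\le T\sqrt{24\beta}/q$. Part (i) follows, since $\sqrt3(\sqrt2+\sqrt{24})<11$.

\textbf{Policies.} Since $\pi^x$ is optimal when $\chi=x$, the mean of $Z_k$ under $P^x_x$ is at least $\E_k[\Lambda_k\mid\chi=x]-2\tau$. Hence
\[
\E_k[\Lambda_k-Z_k]\le2\tau+n\sum_xp(x)\TV(P^x_x,\bar P^x).
\]
For a sequence $\omega$ of $n$ actions and observations, let $L_x(\omega)$ and $\bar L(\omega)$ be the products of its observation probabilities under $\rho_x$ and $\bar\rho$. Let $e_x(\omega)$ indicate that its actions agree with $\pi^x$, and let $\bar e=\sum_xp(x)e_x$. Then $P^y_x=e_yL_x$, $\bar P^y=e_y\bar L$, and $\sum_\omega\bar L(\omega)=A^n$. We use $(\bar L-L_x)_+\le2\sqrt{\bar L}\,|\sqrt{\bar L}-\sqrt{L_x}|$, followed by Cauchy--Schwarz in $x$ and then in $\omega$:
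\[
\sum_xp(x)\sum_\omega e_x(\bar L-L_x)_+
\le2\sum_\omega\sqrt{\bar L}\,\Big(\bar e\sum_xp(x)\big(\sqrt{\bar L}-\sqrt{L_x}\big)^2\Big)^{1/2}
\le2\sqrt{A^nI_k}.
\]
The left side is $\sum_xp(x)\TV(P^x_x,\bar P^x)$. If $\beta>A^{-3}$, the claimed bound exceeds $T$. Otherwise, let $n$ now denote the period, so that $\beta\le A^{-3n}$ and $K\le2T/n$. Then
\[
\E[\Reg(T)]\le\tau+\frac{4\tau T}n+T\sqrt{8nA^n\beta}\le\tau+\frac{2BT}n,
\]
because $\sqrt{8n}\,2^{-n}\le2/n$ for all positive integers $n$. Part (ii) follows from $n\ge\log(1/\beta)/(6\log A)$.
\end{proof}

\section{Hard Environments}\label{sec:hard}

We now prove the lower bounds of Theorem~\ref{thm:three}. Each construction uses two actions and a constant agent state, and any further actions are copies. We fill the horizon with epochs of equal length whose parameters are independent. Leftover timesteps pay nothing. If one epoch fits, the epochs cover at least half of the horizon. Earlier epochs only supply the agent with independent randomness, so it suffices to bound the regret per timestep within one epoch.

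\textbf{Values.} This is the standard bandit construction. An epoch has length $\lceil1/\beta\rceil$. The two actions pay Bernoulli rewards with means $1/2\pm\sqrt\beta/12$, and a fair bit decides which is better. The bits form a value target of entropy at most $\beta T$. By Pinsker's inequality, the two possible laws of an epoch are within total variation $1/2$. So each action taken is wrong with probability at least $1/4$, and the regret per timestep is at least $\sqrt\beta/24$.

\textbf{Advantages.} Here the environment holds back a bounded amount of reward. The gains and losses of an uninformed agent nearly cancel, so they fit within that amount for a long time. They are then released slowly against a random baseline. Hiding a gap behind a random baseline is an idea of \citet{Dekel2014}.

Let $n$ be large, $m=\lfloor n^2/640\rfloor$ and $\delta=(8n\log n)^{-1/2}$. The actions are $\pm1$. For $x,a\in\{\pm1\}^n$, say that $a$ \emph{overflows} $x$ if $|\delta\sum_{j\le i}x_ja_j|>1$ for some $i\le n$. For fixed $a$ and uniform $x$, this has probability at most $2n^{-4}$, by Hoeffding's maximal inequality. Draw a list of $n^6$ independent uniform words. By Hoeffding's inequality, a fixed $a$ overflows more than a fraction $2n^{-2}$ of the list with probability at most $e^{-2n^2}$. There are only $2^n$ choices of $a$, so we can fix a list for which no $a$ does so.

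An epoch uses one word $x$, drawn uniformly from the list, and consists of $m$ blocks. Each block has $n$ decision steps followed by $n$ payout steps. The agent observes only Bernoulli rewards. A hidden balance $b$ starts each block at zero. At decision step $i$, action $a_i$ produces $b'=b+\delta x_ia_i$. The new balance is $b'$ clipped to $[-1,1]$, and the mean reward is $1/2$ plus the signed amount clipped off. Every payout step has mean reward $\zeta+b/n$, where $b$ is the balance after the decision steps. The baseline $\zeta$ is part of the environment. It is drawn independently for each block from the density $g(u)=4\cos^2(2\pi(u-1/2))$ on $[1/4,3/4]$.

The expected reward of a block is $n/2+n\zeta+\delta\sum_ix_ia_i$. So $V_{*,\Env}-Q_{*,\Env}$ equals $\delta(1-x_ia)$ at decision step $i$ and zero at payout steps, whatever the history. The words therefore form an advantage target. Take $\lambda_t=1/2+\delta$ at decision steps and $\lambda_t=\zeta$ at payout steps. Then $V_{*,\Env}(h)-\sum_{u\ge|h|}\lambda_u$ is the unpaid balance, so $\tau=1$ suffices.

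Fix an agent, and let $P_x$ be the law of an epoch given $x$. Let $P'_x$ be the law when the amounts clipped off are never paid. Let $P_0$ be the law when the balance is not paid either, so that $P_0$ does not depend on $x$. The laws $P'_x$ and $P_0$ differ only through a shift of at most $1/n$ in each payout mean. Since $\int((\sqrt g)')^2=4\pi^2$, the shifted and unshifted means have Hellinger affinity at least $1-2\pi^2/n^2$, given any past. Multiplying over blocks gives
\[
\TV(P'_x,P_0)^2\le\Hel(P'_x,P_0)\le4\pi^2m/n^2\le1/16.
\]
Let $N_x$ be the event that no block's actions overflow $x$. The laws $P_x$ and $P'_x$ agree on $N_x$. By the choice of the list, the average of $P_0(N_x)$ over $x$ is at least $1-2m/n^2\ge3/4$. Hence the average of $P_x(N_x)$ is at least $1/2$.

Expected regret equals the expected sum of the nonnegative terms $\delta(1-x_ia_i)$. On $N_x$, each block contributes at least $\delta n-1\ge\delta n/2$ to this sum. The regret per timestep is therefore at least $\delta/8$. The entropy per timestep is at most $3\log n/(nm)$. Choose the least $n$ that makes this at most $\beta$, so that $n^3=\Theta(\beta^{-1}\log(1/\beta))$. An epoch then fits in the horizon when $\beta\ge C(\log T)/T$, and $\delta=\Theta(\beta^{1/6}\log^{-2/3}(1/\beta))$.

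\textbf{Policies.} We use a combination lock whose states are relabeled at each timestep, as in the lower bound of \citet{Tian2021}. An epoch has a uniform key $x\in\{\pm1\}^n$ and $m=2^{n-1}$ blocks of length $n$. A flag equals one at the start of each block and drops to zero at the first action that departs from the key. The last step of a block pays one if the flag survives it. All other steps pay nothing. The agent observes its reward and the flag plus $\xi_t$ modulo two. Here $\xi_0=0$, and the other $\xi_t$ are independent fair bits that are part of the environment.

Each environment is a time-varying MDP with two states and $\tau=1$. Playing the key is optimal from every history, so the keys form a policy target. Until its first reward, the agent sees only fair bits and zeros. It thus finds the key within $m$ blocks with probability at most $1/2$, and its regret per timestep is at least $1/(2n)$. The entropy per timestep is at most $(\log2)/m$. Take the least $n$ with $m\ge1/\beta$. Then $n=O(\log(1/\beta))$, and an epoch fits in the horizon when $\beta\ge C(\log T)/T$.

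Together with Theorems~\ref{thm:value} and~\ref{thm:blind}, these constructions prove Theorem~\ref{thm:three}. \qed

\section{Conclusion}

In a continuing environment, the cost of learning depends sharply on what is simple about the environment. A simple optimal policy guarantees almost nothing, simple advantages guarantee $T^{5/6}$ regret, and simple values guarantee the bandit rate. Blind resampling suffices in the first two cases. In the third, an agent must use its predictions to decide when to abandon a sample, and the exchange step lets it do so without bias.

Several questions remain open. Computing the exchange probabilities requires simulating the agent under its posterior, and we have no efficient method for this. We have not optimized the dependence on $S$, $A$ and $\tau$. Our bounds for advantages differ by a logarithmic factor. The lower bound for advantages also uses a history-dependent environment, so the exponent may be smaller for MDPs with a fixed number of states.

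\appendix

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

The construction combines a change point, which calls for frequent draws, with a choice of room, which makes each draw costly.

Let $\theta\in\{0,1\}$ and $\sigma\in\{0,\dots,T-1\}$ be independent and uniform. The state is a room $s\in\{0,1\}$. An action selects the next room $s'$ and whether to \emph{probe}. The observed reward is the average of two parts. The room part is $1-\frac14(1+t/T)\one\{s'\ne s\}$ for $t<T-1$, and $\one\{s=\theta\}$ for $t=T-1$. The probe part is $\one\{t\ge\sigma\}$ if the agent probes, and $1/2$ otherwise. Assumption~\ref{ass:tau} holds with $\tau=1$.

Moving becomes more expensive over time. So before the last step, the optimal policy moves to room $\theta$ at once, and it probes exactly when $t\ge\sigma$. The regret is the sum of a room regret and a probe regret, both nonnegative.

Consider the \emph{null run} on times $t<T/2$, in which every probe returns zero. It agrees with the real run until the first probe at a time $t\ge\sigma$. In particular, the two agree throughout if $\sigma\ge T/2$. In the null run, the posterior makes $\theta$ uniform and makes $\sigma$ uniform on the times after the latest probe, of which there are at least $T/2$. Let $\bar K\in[1,T]$ be the expected number of draws in the null run.

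\textbf{Room regret.} Each draw causes a move with probability $1/2$, and each move costs at least $1/8$. The optimal policy pays at most $1/8$ for moving. Since $\P(\sigma\ge T/2)=1/2$, the expected room regret is at least $\bar K/32-1/8$.

\textbf{Probe regret.} Let $n=\lfloor T/(12\sqrt{\bar K})\rfloor$. Mark off $J=\lfloor T/(6n)\rfloor\ge\sqrt{\bar K}$ disjoint stretches in $[0,T/2)$, each made of three consecutive windows of length $n$. Call a stretch \emph{costly} if, in the null run, one of its windows contains no probes or contains only probes.

A stretch that is not costly has a probe in its first window, a step without a probe in its second, and a probe in its third. A sampled policy never stops probing once it has begun. So the probe in the third window comes from a sample drawn after the first probe of the stretch, and that sample's change point lies inside the stretch. Each draw made in the stretch after its first probe has this property with probability at most $3n/(T/2)$. The expected number of stretches that are not costly is therefore at most $6n\bar K/T\le\sqrt{\bar K}/2\le J/2$.

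Each wrong probing decision costs $1/4$. A window without probes contributes at least $\frac1{4T}\sum_{i=1}^ni\ge n^2/(8T)$ to the Bayesian regret, through the values of $\sigma$ inside it. A window with only probes contributes at least $n/8\ge n^2/(8T)$, through the values $\sigma\ge T/2$. Contributions from different windows add. The expected probe regret is thus at least $Jn^2/(16T)=\Omega(T/\sqrt{\bar K})$. The sum of the two regrets is $\Omega(T^{2/3})$ for every $\bar K$.

\textbf{Discounted planning.} Continuing PSRL resamples with probability $1-\gamma$ and follows the $\gamma$-discounted optimal policy of its sample. Discounting does not affect the probing decisions. So the bound on probe regret applies, with $\bar K\le1+(1-\gamma)T$, and gives $\Omega(T^{2/3})$ when $1-\gamma\le T^{-1/3}$. Otherwise, take a known MDP with two states. Staying in the initial state pays $1/2$ per timestep. Leaving pays nothing once and then $(1+T^{-1/3})/2$ per timestep. Since $\gamma(1+T^{-1/3})<1$, the agent never leaves, and its regret is $\Omega(T^{2/3})$. \qed

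\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:decouple}}

Take $n=\lceil\eta\rceil$ independent copies $(X_j,Y_j,w_j)$, and define
\[
c_j=\sum_{i\ne j:\ w_i>0}\min\{M(X_i,Y_j)^2,w_j\},\qquad\mathcal J=\{j:w_j>c_j\}.
\]
For $j\in\mathcal J$ we have $w_j>0$, and every term of $c_j$ equals $M(X_i,Y_j)^2$. Consider the matrix
\[
N_{ij}=M(X_i,Y_j)\,\frac{w_j}{M(X_j,Y_j)},\qquad i,j\in\mathcal J.
\]
It has rank at most $d$ and diagonal entries $w_j$. The scaling factors have absolute value at most one, so column $j$ has squared norm at most $w_j^2+c_j\le2w_j$. The inequality $(\mathrm{tr}\,N)^2\le d\|N\|_F^2$ gives $\sum_{j\in\mathcal J}w_j\le2d$. Hence $\sum_{j=1}^nw_j\le2d+\sum_{j=1}^nc_j$. By independence,
\[
n\,\E[w]\le2d+n(n-1)\sum_x\mu(x)\,\E\big[\min\{M(x,Y)^2,w\}\big].
\]
Divide by $n$ and use $n-1\le\eta\le n$. \qed

\subsection{Proof of Lemma~\ref{lem:clip}}

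Since $p(x)>0$, the measure $\P_{k,x}$ is absolutely continuous with respect to $\P_k$. Define
\[
\Gamma_t=\prod_{u=t_k}^{t-1}\sqrt{\frac{\rho_x(O_{u+1}\mid H_u,A_u)}{\bar\rho(O_{u+1}\mid H_u,A_u)}},\qquad
\psi_t=\Hel\big(\rho_x(\cdot\mid H_t,A_t),\bar\rho(\cdot\mid H_t,A_t)\big)\ge(\nu^x_t)^2.
\]
Then $\Gamma_t^2$ is the likelihood ratio of the record up to time $t$. Under $\P_k$, the conditional mean of $\Gamma_{t+1}$ given the past is $\Gamma_t(1-\psi_t/2)$. The event $\{t\in E_k\}$ is known at time $t$, so telescoping gives
\[
\E_k\sum_{t\in E_k}\Gamma_t\psi_t=2\big(1-\E_k[\Gamma_{t_{k+1}}]\big)=\Hel(\P_{k,x},\P_k).
\]
Let $\sigma$ be the first $t\in E_k$ with $\Gamma_t<1/2$, and let $\sigma=\infty$ if there is none. By the last display, the times before $\sigma$ contribute at most $2\Hel(\P_{k,x},\P_k)$ to the sum in the lemma.

The remaining times contribute at most $\E_k\sum_{t\in E_k,\,t\ge\sigma}\alpha_t$. This is the probability that $E_k$ ends by a resampling at or after $\sigma$, so it is at most $\P_k(\sigma<\infty)$. Moreover,
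\[
\P_{k,x}(\sigma<\infty)=\E_k\big[\Gamma_\sigma^2\one\{\sigma<\infty\}\big]\le\tfrac14\P_k(\sigma<\infty).
\]
By data processing,
\[
\Hel(\P_{k,x},\P_k)\ge\Big(\sqrt{\P_k(\sigma<\infty)}-\sqrt{\P_{k,x}(\sigma<\infty)}\Big)^2\ge\tfrac14\P_k(\sigma<\infty).
\]
So the remaining times contribute at most $4\Hel(\P_{k,x},\P_k)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) There are finitely many deterministic agents, and regret is bounded. By the minimax theorem, the least worst-case regret of a randomized agent equals the supremum, over finitely supported priors, of the least Bayesian regret. Each such prior has a value target with entropy at most $\log|\mathcal Q|$, zero distortion, and error rank at most $SA+S+1$. Apply Theorem~\ref{thm:value}.

(ii) Let $\chi$ list the intervals and their pairs $(\lambda,q)$, rounded down to multiples of $1/T$. Then $\Ent(\chi)=O(LSA\log(2BT))$. Let $(\lambda^x_t,q^x_t)$ be the pair that $x$ assigns to time $t$, and put
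\[
Q^x(h,a)=q^x_t(\phi(h),a)+\sum_{u=t}^{T-1}\lambda^x_u,\qquad t=|h|.
\]
Each $V^x$ satisfies \eqref{eq:tau}, and the error rank is at most $SA+S+1$. We may take $\epsilon^x_t=\tau+3/T$ at the last timestep of each interval and $\epsilon^x_t=3/T$ elsewhere. Hence $\epsilon T\le\tau\sqrt{LT}+3$, and Theorem~\ref{thm:value} gives the claim. \qed

\end{document}
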